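# Higher-Order Mond-Weir Duality with Linear Multipliers for Star-Shaped Set-Valued Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The higher-order Mond-Weir type dual problem of Wang and Li, restricted to its nondegenerate feasible points, is studied without cone-convexity. Suppose that Slater's condition holds and that the epigraph is star-shaped at a weakly minimal solution. Strong duality with linear multipliers is proved in three cases. For cone-convexlike maps, it holds along all critical directions whose generalized adjacent set is nonempty. For separable Banach image spaces and a closed image cone, it holds at order two along a suitable direction. For a finite-dimensional epigraph that is subanalytic near the solution, it holds at some finite order along suitable directions. The last two cases include problems with a Lagrangian duality gap. For every $m\ge2$, a semialgebraic problem in two variables is given for which $m$ is the least order that works. Related results are obtained for invex maps with compactly generated epigraphs, for converse duality and for a Wolfe type dual problem.

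## 1. Introduction

The higher-order tangent sets of Aubin and Frankowska [1] have led to several dual problems in set-valued optimization. Li et al. [2] established higher-order Mond-Weir duality for cone-convex maps, and Chen et al. [3] studied duality through higher-order weak epiderivatives. Wang and Li [4] took the adjacent sets of the cone hull of the epigraph. Their strong duality theorem [4, Theorem 4.7] assumes cone-convexlikeness, Slater's condition, a weak domination property, and directions that are both critical and chords of the epigraph. Its proof uses a proposition that was later corrected by Wang [5]. The argument works for cone-convex maps, but Example 4.7 below shows that convexlikeness is not enough. Anh [6] and Tang and Yu [7] obtained further duality theorems with higher-order radial derivatives.

Weak duality in this theory is usually derived from an inclusion of the increments of the map in its derivative. Whenever that inclusion holds, a linear dual multiplier is a Lagrange multiplier, so no choice of order can close a Lagrangian duality gap. For scalar nonconvex problems, Flores-Bazán and Mastroeni [8] characterized Lagrangian strong duality. Nonlinear multipliers reach further. Peng et al. [9] showed that strong duality for the sharp augmented Lagrangian is equivalent to calmness, and García-Castaño and Melguizo-Padial [10] used convex processes as multipliers under Lipschitz-type conditions.

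In this paper we keep the derivative and the linear multipliers of [4], and we avoid that inclusion. The main result, Theorem 4.4, replaces convexity by star-shapedness at the solution and does not assume the domination property there. Under a closedness or subanalyticity condition it also dispenses with convexlikeness, the directions then being supplied by the theorem. It covers problems that have no Lagrange multiplier and problems that are not calm. Moreover, the dual problem of each order succeeds on a problem for which all lower orders fail. To the best of our knowledge, these results are new for higher-order epiderivative duals.

Several ideas come from elsewhere. Star-convexity at a minimizer was used by Nesterov and Polyak [11]. That successive directional differentiation produces linear objects is the principle of Nesterov's lexicographic derivatives [12]. Invexity is due to Hanson [13]; see Martin [14] and, for set-valued maps, Sach et al. [15]. First-order local duals under such hypotheses can also be exact across a Lagrangian gap. They are different dual problems, and we do not claim to supersede them.

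Section 2 fixes the notation and states the cited tools. Section 3 proves the required properties of the epiderivative. Section 4 contains the Mond-Weir type theorems and the examples, and Section 5 treats Wolfe type duality.

## 2. Preliminaries and Notations

Let $X,Y,Z$ be real normed spaces. Let $C\subset Y$ and $D\subset Z$ be nontrivial pointed closed convex cones with nonempty interiors, and fix $e\in\operatorname{int}C$. Let $F:E\to2^Y$ and $G:E\to2^Z$ have nonempty values on $E\subset X$. Put
$$W=Y\times Z,\qquad Q=C\times D,\qquad \hat Q=\{0_X\}\times Q,$$
$$A=\operatorname{epi}(F,G)=\{(x,y,z):x\in E,\ y\in F(x)+C,\ z\in G(x)+D\}.$$
The projection of $X\times W$ onto $W$ is denoted by $\pi$. A pair $\ell=(\phi,\psi)\in Q^*=C^*\times D^*$ is also regarded as the functional $(x,y,z)\mapsto\phi(y)+\psi(z)$. If $(F,G)$ is $Q$-convex, then $A$ is convex. If it is $Q$-convexlike in the sense of [4], then $\pi A$ is convex.

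For $P\subset W$, let $\mathrm{WMin}_QP=\{w\in P:P\cap(w-\operatorname{int}Q)=\emptyset\}$. The set $P$ has the *weak domination property* if $P\subset\mathrm{WMin}_QP+(\operatorname{int}Q\cup\{0\})$.

The Clarke tangent cone $T^{Cl}_A(p)$ consists of all $d$ such that $\operatorname{dist}(p_n+s_nd,A)=o(s_n)$ whenever $p_n\to p$ in $A$ and $s_n\to0^+$.

**Definition 2.1.** Let $\bar p\in A$.

(i) $(F,G)$ is *star-shaped at* $\bar p$ if $\bar p+\lambda(p-\bar p)\in A$ for all $p\in A$ and $\lambda\in[0,1]$.

(ii) $(F,G)$ is *invex toward* $\bar p$ if $\ell(\bar p-p)\ge0$ whenever $p\in A$, $\ell\in Q^*$ and $\ell\ge0$ on $T^{Cl}_A(p)$.

**Remark 2.2.** A $Q$-convex map is star-shaped at every point of $A$. Every positively homogeneous map on a cone $E$ is star-shaped at the origin, provided that $0\in A$. Property (i) implies (ii), since it gives $\bar p-p\in T_A^{Cl}(p)$. The converse fails for $F(x)=\{1-\exp(-x^2)\}$ and $G(x)=\{0\}$ on $[-2,2]$, with $\bar p=0$.

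**Lemma 2.3** (see [16]). *A real Lipschitz function on a separable Banach space is Gâteaux differentiable outside a Borel set that is null for every nondegenerate Gaussian measure.*

**Lemma 2.4** (see [17, 18]).

(i) *If $\Sigma\subset\mathbb R^N$ is subanalytic and $0\in\operatorname{cl}\Sigma$, there is a real analytic curve $c$ with $c(0)=0$ and $c(h)\in\Sigma$ for small $h>0$.*

(ii) *Semialgebraic sets, bounded subanalytic sets and subanalytic cones are globally subanalytic. This class is stable under Boolean operations, products, projections and closure.*

(iii) *A globally subanalytic subset of $(0,1)\times\mathbb R^N$ with nonempty fibers over $(0,1)$ has a globally subanalytic selection. A globally subanalytic function on $(0,1)$ has a limit in $[-\infty,+\infty]$ at $0^+$.*

## 3. Higher-Order Weakly Generalized Adjacent Epiderivatives

For $p\in A$, put $\mathcal R(p)=\operatorname{cl}\operatorname{cone}(A-p)$. Then $\mathcal R(p)+\hat Q\subset\mathcal R(p)$. For directions $a=(a_1,\dots,a_{m-1})$ in $X\times W$, write
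$$\gamma(h)=ha_1+\cdots+h^{m-1}a_{m-1}.$$

**Definition 3.1** (see [4]). The *$m$th-order generalized adjacent set* of $A$ at $(p,a)$ is
$$T(p;a)=\{\tau:\operatorname{dist}(\gamma(h)+h^m\tau,\mathcal R(p))=o(h^m)\text{ as }h\to0^+\}.\tag{3.1}$$
Put $P(u)=\{w\in W:(u,w)\in T(p;a)\}$. The *$m$th-order weakly generalized adjacent epiderivative* is
$$d_w^{\flat(m)}(F,G)(p,a)(u)=\mathrm{WMin}_QP(u),\qquad u\in X.$$
Its domain is denoted by $\Omega$.

Taking the closure of the cone hull does not change the distance in (3.1). The set $T(p;a)$ is closed and is stable under addition of $\hat Q$. For $m=1$ it equals $\mathcal R(p)$. Inserting a zero direction in front of $a$ raises the order by one and leaves $T(p;a)$ unchanged.

**Proposition 3.2.** *For $\ell\in Q^*\setminus\{0\}$, the following are equivalent.*

(i) *$\Omega\ne\emptyset$, every $P(u)$ has the weak domination property, and $\ell\ge0$ on $d_w^{\flat(m)}(F,G)(p,a)(u)$ for all $u\in\Omega$.*

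(ii) *$T(p;a)\ne\emptyset$ and $\ell\ge0$ on $T(p;a)$.*

*Proof.* Statement (i) implies (ii) because $\ell\ge0$ on $Q$.

Assume (ii), and let $w\in P(u)$ and $\varepsilon\in\operatorname{int}Q$. Since $\ell(\varepsilon)>0$ and $P(u)$ is closed, there is a largest $s\ge0$ with $w-s\varepsilon\in P(u)$. This point is weakly minimal, for otherwise $P(u)+Q\subset P(u)$ would allow a larger $s$. Hence $P(u)$ has the weak domination property, and (i) follows. □

The next two propositions replace the inclusion of [4, Proposition 3.14]. They put no restriction on the directions.

**Proposition 3.3.** *Let $(F,G)$ be star-shaped at $\bar p$. Then, for all $p\in A$, $m$ and $a$,*
$$T(p;a)+\mathbb R_+(\bar p-p)\subset T(p;a).\tag{3.2}$$
*In particular, $\ell(\bar p-p)\ge0$ whenever $T(p;a)\neq\emptyset$ and $\ell\ge0$ on $T(p;a)$.*

*Proof.* For $p'\in A$ and $\lambda,s>0$,
$$\lambda(p'-p)+s(\bar p-p)=(\lambda+s)\left(\frac{\lambda p'+s\bar p}{\lambda+s}-p\right)\in\mathcal R(p).$$
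Thus $\mathcal R(p)+\mathbb R_+(\bar p-p)\subset\mathcal R(p)$, and (3.2) follows from (3.1). Finally, $\ell$ is bounded below on a ray with direction $\bar p-p$. □

**Proposition 3.4.** *Let $A=\Gamma+\hat Q$ with $\Gamma$ compact, and let $(F,G)$ be invex toward $\bar p$. Suppose either that $m\le2$, or that the spaces are finite-dimensional and $\Gamma,C,D$ are subanalytic. If $\ell\in Q^*$ is nonnegative on $T(p;a)\ne\emptyset$, then $\ell(\bar p-p)\ge0$.*

*Proof.* The case $m=1$ is immediate. For $m\ge2$, we first find $\tau\in T(p;a)$, $\lambda_h>0$, $p_h\in\Gamma$ and $q_h\in\hat Q$ such that
$$c_h:=\lambda_h(p_h-p)+q_h=\gamma(h)+h^m\tau+o(h^m),\tag{3.3}$$
$$p_h\to p'\in\Gamma,\qquad\lambda_h/h^m\to\Lambda\in[0,+\infty].\tag{3.4}$$
Points of the form $\lambda(p''-p)+q$, with $\lambda>0$, $p''\in\Gamma$ and $q\in\hat Q$, are dense in $\mathcal R(p)$.

In the subanalytic case, use the Euclidean norm and take any $\tau\in T(p;a)$. By Lemma 2.4, there is a globally subanalytic choice of $(\lambda_h,p_h,q_h)$ for which $c_h$ realizes the distance in (3.1) up to $h^{m+1}$. The limits (3.4) exist by the same lemma.

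If $m=2$, then $T(p;a)\neq\emptyset$ forces $a_1\in\mathcal R(p)$, and we take $\tau=0$. Choose $\mu_n(p_n-p)+q_n\to a_1$ with $p_n\to p'$ and $\mu_n\to\mu\in[0,+\infty]$. Select $n=n(h)\to\infty$ so that the approximation error is at most $h^2$, and so that $\mu_n\le h^2$ if $\mu=0$. Multiplication by $h$ gives (3.3) and (3.4), with $\Lambda\in\{0,+\infty\}$.

Suppose that $\Lambda<+\infty$, and put $\tau'=\tau-\Lambda(p'-p)$. Then $q_h=\gamma(h)+h^m\tau'+o(h^m)$. For $s\ge0$ we have $q_h+sh^m(\bar p-p)\in\mathcal R(p)$. Hence $\tau'+s(\bar p-p)\in T(p;a)$, and $\ell(\bar p-p)\ge0$.

Suppose that $\Lambda=+\infty$. For $d\in T_A^{Cl}(p')$, there are $d_h\to d$ with $p_h+(h^m/\lambda_h)d_h\in A$. Then $c_h+h^md_h\in\mathcal R(p)$, so $\tau+d\in T(p;a)$. As the Clarke tangent cone is a cone, $\ell$ is nonnegative on it.

Replacing $\lambda_h$ by $\lambda_h+sh^m$ shows that $\tau+s(p'-p)\in T(p;a)$ for every real $s$. Therefore $\ell(p'-p)=0$, and invexity gives $\ell(\bar p-p)=\ell(\bar p-p')\ge0$. □

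We now construct directions along which a linear multiplier exists. No generalized convexity is needed for this.

**Definition 3.5.** For $p_0=(x_0,y_0,z_0)\in A$, put $\hat z=(0_Y,z_0)$ and
$$S_0(p_0)=\pi\mathcal R(p_0)+\mathbb R\hat z,\qquad S(p_0)=\operatorname{cl}S_0(p_0).$$
The point $p_0$ is *regular* if there are $y,y'\in Y$ and $z\in Z$ with $(y,z)\in S(p_0)$ and $(y',z)\notin S(p_0)$.

**Lemma 3.6.** *Let $Y,Z$ be separable Banach spaces and let $p_0$ be regular. There are $b\in S(p_0)$ and $\ell=(\phi,\psi)\in Q^*$, with $\phi\ne0$ and $\psi(z_0)=0$, such that*
$$\operatorname{dist}(b+hw,S(p_0))=o(h)\ \text{ as }h\to0^+\quad\Longrightarrow\quad\ell(w)\ge0.\tag{3.5}$$

*Proof.* Write $S=S(p_0)$ and fix $\varepsilon\in\operatorname{int}Q$. We use the scalarization of Gerth and Weidner [19],
$$\sigma(w)=\inf\{s\in\mathbb R:w+s\varepsilon\in S\}.$$
Since $S$ is closed and $Q\subset S=S+Q\ne W$, the function $\sigma$ is finite and $S=\{\sigma\le0\}$. It is nonincreasing along $Q$, is constant along $\hat z$, and satisfies $\sigma(w+s\varepsilon)=\sigma(w)-s$. If $Q$ contains the ball of radius $\delta$ about $\varepsilon$, these properties show that $\sigma$ is $1/\delta$-Lipschitz.

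Put $\hat e=(e,0_Z)$. We claim that $\sigma'(w)\hat e\ne0$ at some point $w$ of Gâteaux differentiability. Suppose not.

Let $w$ have a nondegenerate Gaussian law on $W$, and let $s$ be an independent standard normal variable. The law of $w+s\hat e$ is again a nondegenerate Gaussian measure. By Lemma 2.3 and Fubini's theorem, for a dense set of $w$, the Lipschitz function $s\mapsto\sigma(w+s\hat e)$ has derivative zero almost everywhere. By continuity, $\sigma$ is constant on every line parallel to $\hat e$.

Take $y,y',z$ as in Definition 3.5. For large $s$ we have $y'+se\in y+C$, whence
$$\sigma(y',z)=\sigma(y'+se,z)\le\sigma(y,z)\le0.$$
This contradicts $(y',z)\notin S$ and proves the claim.

For such a point $w$, set $b=w+\sigma(w)\varepsilon$ and $\ell=-\sigma'(w)$. Then $\sigma(b)=0$ and $\sigma'(b)=-\ell$. The properties of $\sigma$ give $\ell\in Q^*$, $\psi(z_0)=0$ and $\phi(e)\ne0$. Finally, (3.5) holds because $\sigma$ is Lipschitz and nonpositive on $S$. □

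**Proposition 3.7.** *Let $p_0$ be regular, and suppose that one of the following holds.*

(i) *$Y,Z$ are separable Banach spaces and $S_0(p_0)$ is closed.*

(ii) *$X,Y,Z$ are finite-dimensional and $\mathcal R(p_0)$ is subanalytic.*

*Then there are $m$, $a$ and $\ell=(\phi,\psi)\in Q^*$ such that*
$$\phi\ne0,\qquad\psi(z_0)=0,\qquad0\in T(p_0;a),\qquad\ell\ge0\text{ on }T(p_0;a).$$
*In case* (i), *one can take $m=2$.*

*Proof.* Take $b$ and $\ell$ from Lemma 3.6.

(i) Write $b=\pi a_1+s\hat z$ with $a_1\in\mathcal R(p_0)$. Then $0\in T(p_0;a_1)$. If $\tau\in T(p_0;a_1)$, division by $h$ in (3.1) gives points $a_1+h\tau+o(h)$ of $\mathcal R(p_0)$. Hence $b+h\pi\tau+o(h)\in S(p_0)$, and (3.5) applies.

(ii) Using the Euclidean norm, consider the subanalytic set
$$\Sigma=\{(\delta,r,c,s):\delta>0,\ r>0,\ c\in\mathcal R(p_0),\ \|\pi c+s\hat z-rb\|\le\delta r\}.$$
For each $\delta>0$ it contains a point $(\delta,1,c,s)$, and hence all points $(\delta,r,rc,rs)$ with $r>0$. Thus $0\in\operatorname{cl}\Sigma$.

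Lemma 2.4(i) gives an analytic curve $(\delta(h),r(h),c(h),s(h))$ that vanishes at $0$ and lies in $\Sigma$ for small $h>0$. After replacing $h$ by $h^2$, all its components are even. Consequently,
$$\delta(h)=O(h^2),\qquad r(h)=r_Nh^N(1+O(h^2)),\qquad c(h)=\sum_{i=1}^Nh^ia_i+O(h^{N+2}),$$
where $N$ is even and $r_N>0$. Take $m=N+1$ and these directions $a_i$. Then $0\in T(p_0;a)$.

If $\tau\in T(p_0;a)$, there are points $c'_h=c(h)+h^m\tau+o(h^m)$ in $\mathcal R(p_0)$. Therefore
$$S(p_0)\ni\frac{\pi c'_h+s(h)\hat z}{r(h)}=b+\frac h{r_N}\pi\tau+o(h),$$
and (3.5) gives $\ell(\tau)\ge0$. □

**Remark 3.8.** The set $S_0(p_0)$ is closed if the spaces are finite-dimensional and $\mathcal R(p_0)$ is a finite union of polyhedra. It is also closed if $z_0=0$, $\dim X<\infty$, and $\mathcal R(p_0)$ contains no point $(u,0,0)$ with $u\ne0$. Indeed, in the latter case a sequence in $\mathcal R(p_0)$ with bounded $W$-components has bounded $X$-components.

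## 4. Higher-Order Mond-Weir Type Duality

The primal problem is
$$(SP)\qquad\min F(x)\quad\text{s.t.}\quad x\in K:=\{x\in E:G(x)\cap(-D)\ne\emptyset\}.$$
A pair $(x_0,y_0)$ with $x_0\in K$ and $y_0\in F(x_0)$ is a *weakly minimal solution* if $F(K)\cap(y_0-\operatorname{int}C)=\emptyset$. *Slater's condition* means that $G(x')\cap(-\operatorname{int}D)\ne\emptyset$ for some $x'\in E$.

The dual problem $(DSP_m)$ maximizes $y$ over all $(p,a,\phi,\psi)$ such that $p=(x,y,z)$, $y\in F(x)$, $z\in G(x)\cap(-D)$, and
$$\phi(y')+\psi(z')\ge0\quad\text{for all }(y',z')\in d_w^{\flat(m)}(F,G)(p,a)(u),\ u\in\Omega,\tag{4.1}$$
$$\psi(z)\ge0,\tag{4.2}$$
$$\phi\in C^*\setminus\{0\},\qquad\psi\in D^*,\tag{4.3}$$
$$\Omega\ne\emptyset,\quad\text{and every }P(u)\text{ has the weak domination property}.\tag{4.4}$$
A feasible solution with value $y_0$ is *weakly maximal* if no feasible solution has its value in $y_0+\operatorname{int}C$.

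**Remark 4.1.** Conditions (4.1)–(4.3) are those of [4], where the directions are fixed and written as $(u_i,v_i,w_i+z)$. Letting them vary only enlarges the set of competitors for weak maximality.

Condition (4.4) makes explicit the nondegeneracy on which the weak duality proofs of [4] depend. Some such condition is necessary. At an interior point of $A$ we have $\Omega=\emptyset$, so (4.1) is void. Without (4.4), strong duality would fail even for $F\equiv\mathbb R_+$ and $G\equiv[-1,+\infty)$.

We say that $\bar p\in A$ *satisfies* $(H_m)$ if either $(F,G)$ is star-shaped at $\bar p$, or the assumptions in the first two sentences of Proposition 3.4 hold.

**Theorem 4.2** (weak duality). *Let $\bar p=(\bar x,\bar y,\bar z)\in A$ satisfy $(H_m)$, with $\bar z\in-D$. Then every feasible solution $(p,a,\phi,\psi)$ of $(DSP_m)$ satisfies $\phi(\bar y)\ge\phi(y)$.*

*Proof.* Propositions 3.2–3.4 give $\ell(\bar p-p)\ge0$. Since $\psi(\bar z)\le0$,
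$$\phi(\bar y)\ge\phi(y)+\psi(z).\tag{4.5}$$
Now apply (4.2). □

**Lemma 4.3.** *Let $(x_0,y_0)$ be a weakly minimal solution of $(SP)$, let $z_0\in G(x_0)\cap(-D)$, and let Slater's condition hold. If $z_0=0$, or if $\pi A$ is star-shaped at $(y_0,z_0)$, then $p_0=(x_0,y_0,z_0)$ is regular.*

*Proof.* We first show that $S(p_0)\cap(-\operatorname{int}Q)=\emptyset$. Otherwise, as $-\operatorname{int}Q$ is open, there are $(y,z)\in\pi A$, $\lambda\ge0$ and $s\in\mathbb R$ with
$$\lambda(y-y_0,z-z_0)+s\hat z\in-\operatorname{int}Q.\tag{4.6}$$
Necessarily $\lambda>0$ and $y\in y_0-\operatorname{int}C$.

If $z_0=0$ or $s\le\lambda$, then $\lambda z\in(\lambda-s)z_0-\operatorname{int}D\subset-\operatorname{int}D$. This contradicts weak minimality.

In the remaining case $s>\lambda$, and the point
$$(\tilde y,\tilde z)=(y_0,z_0)+(\lambda/s)(y-y_0,z-z_0)$$
belongs to $\pi A$. The vector in (4.6) equals $s(\tilde y-y_0,\tilde z)$, which gives the same contradiction.

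Now take $z'\in G(x')\cap(-\operatorname{int}D)$ and $y'\in F(x')$. Then $(y'-y_0,z')\in S(p_0)$, whereas $(-e,z')\notin S(p_0)$. □

**Theorem 4.4** (strong duality). *Let $(x_0,y_0)$ be a weakly minimal solution of $(SP)$, let $z_0\in G(x_0)\cap(-D)$, and put $p_0=(x_0,y_0,z_0)$. Suppose that Slater's condition holds and that $(F,G)$ is star-shaped at $p_0$.*

(a) *Suppose that $S(p_0)$ is convex, as it is when $(F,G)$ is $Q$-convexlike. Let $m\ge1$, and let $a_i=(u_i,v_i,w_i+z_0)$ be any critical directions, that is, $(v_i,w_i)\in-Q$, with $T(p_0;a)\ne\emptyset$. Then there are $\phi,\psi$ such that $(p_0,a,\phi,\psi)$ is a weakly maximal solution of $(DSP_m)$.*

(b) *Suppose that $Y,Z$ are separable Banach spaces and that $S_0(p_0)$ is closed. Then $(DSP_2)$ has a weakly maximal solution $(p_0,a_1,\phi,\psi)$.*

(c) *Suppose that $X,Y,Z$ are finite-dimensional and that the intersection of $A$ with some ball centered at $p_0$ is subanalytic. Then, for all sufficiently large $m$, $(DSP_m)$ has a weakly maximal solution $(p_0,a,\phi,\psi)$.*

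*In each case $\psi(z_0)=0$, and no feasible solution of any order has its value in $y_0+\operatorname{int}C$.*

*Proof.* The set $\pi A$ is star-shaped at $(y_0,z_0)$, so $p_0$ is regular by Lemma 4.3. By Proposition 3.2, feasibility follows once we find $\ell\in Q^*$ that is nonnegative on a nonempty set $T(p_0;a)$ and satisfies $\phi\ne0$ and $\psi(z_0)=0$.

(a) Take $y,y',z$ as in Definition 3.5. Separation gives $\ell\ge0$ on $S(p_0)$ with $\ell(y',z)<0\le\ell(y,z)$. Thus $\phi\ne0$. Since $S(p_0)$ contains $Q$ and $\pm\hat z$, we have $\ell\in Q^*$ and $\psi(z_0)=0$. In particular, $\ell(a_i)\le0$. For $\tau\in T(p_0;a)$,
$$0\le\sum_{i<m}h^i\ell(a_i)+h^m\ell(\tau)+o(h^m)\le h^m\ell(\tau)+o(h^m),$$
so $\ell(\tau)\ge0$.

(b) Apply Proposition 3.7(i).

(c) By star-shapedness, $\operatorname{cone}(A-p_0)$ is generated by the part of $A-p_0$ in the given ball. Hence $\mathcal R(p_0)$ is subanalytic by Lemma 2.4(ii), and Proposition 3.7(ii) applies. Higher orders are reached by inserting zero directions.

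Finally, let $(\tilde p,\tilde a,\tilde\phi,\tilde\psi)$ be a feasible solution of any order, with value $\tilde y$. Theorem 4.2 with $\bar p=p_0$ gives $\tilde\phi(\tilde y-y_0)\le0$. As $\tilde\phi$ is positive on $\operatorname{int}C$, we conclude that $\tilde y\notin y_0+\operatorname{int}C$. □

**Theorem 4.5** (strong duality). *Let $(x_0,y_0)$ be a weakly minimal solution of $(SP)$ with $0\in G(x_0)$, and put $p_0=(x_0,y_0,0)$. Suppose that Slater's condition holds, that $A=\Gamma+\hat Q$ with $\Gamma$ compact, and that $(F,G)$ is invex toward $p_0$.*

(a) *If $Y,Z$ are separable Banach spaces and $\pi\mathcal R(p_0)$ is closed, then $(DSP_2)$ has a weakly maximal solution $(p_0,a_1,\phi,\psi)$.*

(b) *If the spaces are finite-dimensional and $\Gamma,C,D$ are subanalytic, then $(DSP_m)$ has a weakly maximal solution $(p_0,a,\phi,\psi)$ for all sufficiently large $m$.*

*Proof.* The point $p_0$ is regular by Lemma 4.3. In case (b), $\mathcal R(p_0)$ is subanalytic by Lemma 2.4(ii). Propositions 3.7 and 3.2 give a feasible solution, whose order can be raised by inserting zero directions. Since $p_0$ satisfies $(H_m)$ for the orders concerned, Theorem 4.2 gives weak maximality. □

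**Remark 4.6.**

(i) Theorem 4.4(a) contains the cone-convex form of [4, Theorem 4.7]. It needs neither the chord condition nor the domination property at $p_0$.

(ii) The condition $0\in G(x_0)$ in Theorem 4.5 can be arranged by replacing $G$ with $G+D$, which changes neither $K$ nor $A$.

(iii) In both theorems, Slater's condition may be replaced by regularity of $p_0$. For $Q$-convex maps, regularity is also necessary. Indeed, Proposition 3.3 then applies to every $\bar p\in A$, so any dual multiplier at $p_0$ is nonnegative on $S(p_0)$. Hence $(-e,0)\notin S(p_0)$. This also shows that, for convex maps, the multipliers of every order are Lagrange multipliers.

In the following examples, $Y=\mathbb R$ and $C=\mathbb R_+$. In the first three, also $Z=\mathbb R$ and $D=\mathbb R_+$.

**Example 4.7** (convexlikeness alone is insufficient). Let $E=X=\mathbb R$,
$$F(x)=\{\min\{1,\max\{0,x\}\}\},\qquad G(x)=[-1,+\infty).$$
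The pair is convexlike, and Slater's condition holds. Take $m=2$ and $a_1=(1,0,0)$. At both $p_0=(-1,0,0)$ and $\tilde p=(1,1,0)$, the generalized adjacent set is the half-space $\{y\ge0\}$.

All assumptions of [4, Theorem 4.7] hold at $p_0$. Nevertheless, $(\tilde p,a_1,1,0)$ is feasible for $(DSP_2)$ and has value $1>0$.

**Example 4.8** (every order is needed). Let $X=\mathbb R^2$ and $E=\{(t,\xi):|\xi|\le t\}$. For $k\in\{0,1,2,\dots,\infty\}$, define $\rho=\rho_k$ on $(0,1]$ by
$$\rho_0(s)=0,\qquad\rho_k(s)=s^{1/k}\quad(1\le k<\infty),\qquad\rho_\infty(s)=\frac1{1-\log s}.$$
Put
$$f(t,\xi)=\min\{-\xi,-2\xi\}+|\xi|\,\rho(|\xi|/t),\qquad f(t,0)=0,$$
$$F(t,\xi)=\{f(t,\xi)+t^2\},\qquad G(t,\xi)=\{\xi\}.$$
The function $f$ is Lipschitz on $E$, positively homogeneous, and nonincreasing in $t$. The origin is the unique solution, Slater's condition holds, and $(F,G)$ is star-shaped at $0$. Moreover,
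$$\mathcal R(0)=\{(t,\xi,y,z):(t,\xi)\in E,\ y\ge f(t,\xi),\ z\ge\xi\}.$$
Theorem 4.4(b) applies for $k=0$, and Theorem 4.4(c) applies for every finite $k$.

There is a Lagrangian duality gap. To see this, choose $s\in(0,1]$ with $\rho(s)\le1/4$ and put $t=s/8$. Take $\xi=st$ if $\psi\le3/2$, and $\xi=-st$ otherwise. Then
$$f(t,\xi)+t^2+\psi\xi\le-s^2/64.\tag{4.7}$$

We claim that *$(DSP_m)$ has a feasible solution if and only if $m\ge k+2$.* By Theorem 4.2, the only possible point $p$ is the origin. We normalize $\phi=1$.

For finite $k$ and $m=k+2$, take
$$\gamma(h)=(h,\ h^{k+1},\ -2h^{k+1},\ h^{k+1}).$$
Then $(0,0,1,0)\in T(0;a)\subset\{y\ge-2\xi,\ z\ge\xi\}$. Hence $\psi=2$ gives a feasible solution.

Conversely, suppose that $m\le k+1$ and that $y+\psi z\ge0$ on $T=T(0;a)\ne\emptyset$. By (4.7), $T$ cannot contain $\mathcal R(0)$. Thus $m\ge2$ and $k\ge1$.

Write $\gamma(h)=(t(h),\xi(h),y(h),z(h))$. These polynomials have degree less than $m$, and $\operatorname{dist}(\gamma(h),\mathcal R(0))=O(h^m)$. Therefore, for small $h>0$,
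$$|\xi(h)|\le t(h),\qquad z(h)\ge\xi(h),\qquad\Delta(h):=y(h)-f(t(h),\xi(h))\ge-O(h^m).\tag{4.8}$$

If $\xi(\cdot)\equiv0$, then $t(h),y(h),z(h)\ge0$ for small $h$. It follows that $\gamma(h)+\mathcal R(0)\subset\mathcal R(0)$, so $\mathcal R(0)\subset T$, a contradiction.

Otherwise $t(h)\sim\alpha h^i$ and $|\xi(h)|\sim\beta h^j$, with $\alpha,\beta>0$ and $1\le i\le j<m$. Fix $\tau\in T$.

*Case 1: $i=j$.* Put $s=\beta/\alpha\in(0,1]$. Within distance $O(h^m)$ of the curve, $\partial f/\partial t$ tends to $-s^2\rho'(s)<0$. Hence
$$\tau+r(1,0,-s^2\rho'(s),0)\in T\qquad\text{for all }r>0.$$
This contradicts $y+\psi z\ge0$ on $T$.

*Case 2: $i<j$.* For small $h$, the function $\Delta(h)$ is a polynomial minus
$$\omega(h)=|\xi(h)|\,\rho(|\xi(h)|/t(h)).$$
This term is asymptotic to a positive multiple of $h^{j+(j-i)/k}$, or of $h^j/|\log h|$ when $k=\infty$. Since $0<j-i\le m-2<k$, we have $\omega(h)/h^j\to0$ and $\omega(h)/h^{j+1}\to+\infty$.

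No polynomial can cancel such a term. As $j+1\le m$, it follows that $|\Delta(h)|/h^m\to+\infty$, and (4.8) gives $\Delta(h)/h^m\to+\infty$. Thus $\tau-r(0,0,1,0)\in T$ for all $r>0$, again a contradiction.

The claim is proved. So the order in Theorem 4.4(c) admits no bound in terms of the dimensions. The case $k=\infty$ shows that neither closedness in (b) nor subanalyticity in (c) can be omitted.

**Example 4.9** (calmness is not needed). On the same cone $E$, let $F(t,\xi)=\{-\xi\}$ and $G(t,\xi)=\{g(t,\xi)\}$, where
$$g(t,\xi)=\min\{\xi,\xi^2/t\},\qquad g(0,0)=0.$$
The origin is a solution and satisfies the assumptions of Theorem 4.4(c). For every $r>0$, the penalty function $-\xi+r\max\{g,0\}$ is negative at $(1,\xi)$ for small $\xi>0$. Hence the problem is not calm, and the strong duality of [9] fails.

In contrast, $a_1=(2,-1,1,-1)$ gives $T(0;a_1)=\{y\ge-\xi,\ z\ge\xi\}$. Thus $\phi=\psi=1$ gives a weakly maximal solution of $(DSP_2)$.

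**Example 4.10** (separability cannot be omitted). Let $E=X=Z=\ell^\infty$, with $D$ the nonnegative cone. Put $F(x)=\{-\limsup_nx_n\}$ and $G(x)=\{x\}$. The origin is a solution, Slater's condition holds, and $(F,G)$ is star-shaped at $0$. The set $S_0(0)=\{(y,z):y\ge-\limsup_nz_n\}$ is closed.

Let $\tau\in T(0;a)$, and let $u_1,\dots,u_m$ be the $X$-components of $a_1,\dots,a_{m-1},\tau$. Split $\mathbb N$ into two sets along each of which the bounded sequence $(u_{1,n},\dots,u_{m,n})_n$ retains all its cluster points. Let $d\in\ell^\infty$ equal $1$ on the first set and $-1$ on the second.

Adding either $rh^md$ or $-rh^md$ to $\sum_{i\le m}h^iu_i$ raises its upper limit by $rh^m$. Hence $\tau+r(\pm d,-1,\pm d)\in T(0;a)$ for all $r>0$. Dual feasibility would give $-\phi\pm\psi(d)\ge0$ for both signs, which is impossible for $\phi>0$. So no order gives a feasible solution with $p=0$.

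Theorem 4.2 compares dual values only with points satisfying $(H_m)$. The next result gives a condition under which the comparison extends to the whole feasible set.

**Theorem 4.11** (converse duality). *Suppose that every $y'\in F(K)$ lies in $\bar y+C$ for some $(\bar x,\bar y,\bar z)\in A$ that satisfies $(H_m)$ and has $\bar z\in-D$. If $(p,a,\phi,\psi)$ is feasible for $(DSP_m)$, then $\phi(y')\ge\phi(y)$ for all $y'\in F(K)$, and $(x,y)$ is a weakly minimal solution of $(SP)$.*

*Proof.* Theorem 4.2 gives $\phi(y')\ge\phi(\bar y)\ge\phi(y)$. Since $\phi$ is positive on $\operatorname{int}C$, no $y'\in F(K)$ belongs to $y-\operatorname{int}C$. □

For $Y=\mathbb R$, the hypothesis holds as soon as one solution $(x_0,y_0)$, with some $z_0\in G(x_0)\cap(-D)$, satisfies $(H_m)$.

## 5. Higher-Order Wolfe Type Duality

The problem $(WDSP_m)$ maximizes the vector $y+\psi(z)e$ over the same variables as $(DSP_m)$, subject to (4.1), (4.3), (4.4) and $\phi(e)=1$. Applying $\phi$ to this vector gives the scalar objective $\phi(y)+\psi(z)$ of [4]. Weak maximality is defined as before.

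**Theorem 5.1** (weak duality). *Let $(\bar x,\bar y,\bar z)\in A$ satisfy $(H_m)$, with $\bar z\in-D$. Then every feasible solution of $(WDSP_m)$ satisfies*
$$\phi(\bar y)\ge\phi\big(y+\psi(z)e\big).$$

*Proof.* This is (4.5), whose proof does not use (4.2). □

**Theorem 5.2** (strong duality). *In each case of Theorem 4.4 or Theorem 4.5, the dual solution obtained there, with its multipliers divided by $\phi(e)$, is a weakly maximal solution of $(WDSP_m)$ of the same order. Its value is $y_0$.*

*Proof.* Division by $\phi(e)>0$ preserves the constraints, and $\psi(z_0)=0$ gives the value $y_0$. Theorem 5.1 with $\bar p=p_0$ excludes feasible values in $y_0+\operatorname{int}C$. □

If $y_0=0_Y$, inequality (4.5) also shows that this solution maximizes the scalar objective $\phi(y)+\psi(z)$. This is the conclusion of [4, Theorem 5.3] under the present hypotheses.
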